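\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Transient, delay and uncertainty: a sharp budget]{Transient, Delay and Uncertainty in the Diagnosis of Finite State Systems: a Sharp Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Eventual diagnosability, as defined by De Santis and Di Benedetto, has four parameters: a transient $\tau$, a delay $\delta$ and two uncertainty radii $\gamma_1$ and $\gamma_2\le\delta$. We determine how large their optimal values can be in live finite state machines with outputs on the states and no silent output. Let
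$\beta=\gamma_1+\gamma_2+2\max\{\tau-\gamma_1,0\}+2(\delta-\gamma_2)$.
The smallest machine for which a given parameter vector is Pareto optimal has $\sqrt\beta+\Theta(\beta^{1/4})$ states, uniformly as $\beta\to\infty$. The lower bound holds for every output alphabet, and the construction uses two outputs. The worst-case diagnosis delay with $n$ states is $n^2-\Theta(n^{3/2})$. When critical states must be dated exactly, the worst-case sum of transient and delay is $n^2/2-\Theta(n^{3/2})$. Finally, the largest possible number of Pareto optimal vectors is $\Theta(n^6)$, while the set inclusions of De Santis and Di Benedetto certify only $O(n^4)$ of them.
\end{abstract}

\maketitle

\section{Introduction}

A diagnosability test is more useful when it also says how long a fault can remain undetected. Diagnosability of discrete event systems was formalized in \cite{Sampath}. The polynomial tests of \cite{Jiang} and \cite{Yoo} work with pairs of states, and show that the delay is at most quadratic in the number $n$ of states (see also \cite{Cassez}). For delayed detectability, the transient and the delay can each be taken equal to $n^2$ \cite{Shu}, \cite{Zhang}. De Santis and Di Benedetto \cite{DD} placed these properties in one state-based framework. There, a visit to a critical set after a transient $\tau$ must be detected with delay $\delta$, and dated within a window extending $\gamma_1$ steps backward and $\gamma_2$ steps forward. They obtain the four parameters from recursions on pairs of states, each of which stops within $n^2$ steps.

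Quadratic examples are known for related properties of machines with labels on the \emph{transitions}. Finite-memory Mealy machines with binary input and output can have memory $n(n-1)/2$ \cite{Newborn}. Local automata on two letters can have synchronization delay of order $n^2$ \cite{Beal}. For observable graphs, \cite{Jungers} gives the upper bound $n^2-n$ and an example with value $n(n-1)/2-1$ and $2(n-2)$ colors. Quadratic order is therefore to be expected. These examples, however, concern a single parameter and leave a gap of a factor two with the bound $n^2$. Moving their labels to the states by duplicating states widens the gap.

In this paper we find the joint range of the four parameters. We consider live machines without silent outputs, and the eventual property of \cite{DD}, in which all visits after the transient must be detected. The answer depends on one quantity, the \emph{budget}
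\[
\beta=\gamma_1+\gamma_2+2(\tau-\gamma_1)^++2(\delta-\gamma_2).
\]
A step inside the uncertainty window costs one unit, and a step of transient or delay outside it costs two. Every Pareto optimal vector of an $n$-state machine satisfies
\[
\beta\le n^2-\tfrac12n^{3/2}+8n .
\]
Conversely, for an absolute constant $C$, \emph{every} vector with $\beta\le n^2-Cn^{3/2}$ is the only optimal vector of some machine with at most $n$ states and two outputs. So the bound $n^2$ cannot be lowered by a constant factor, but the parameters must share it, and the correction has order exactly $n^{3/2}$. We also show that one machine can have order $n^6$ optimal vectors, which is the largest possible order. The parameter estimates of \cite{DD} then miss almost all of them.

The upper bound refines the usual pumping argument on pairs. The construction borrows from examples such as those of \cite{Newborn} and \cite{Jungers} the idea of leading two executions through almost all unordered pairs of states. We add two devices. The first does this with only $O(\sqrt n)$ states carrying the second output. The second uses one critical state to make the executions traverse those pairs twice, once in each order.

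Section \ref{sec:def} contains the definitions, and Section \ref{sec:tools} the tools for bounding and building indistinguishable executions. The main results are proved in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Statements of \cite{DD} are numbered as in its arXiv version of August 2016.

\textbf{Notations:} Intervals $[i,j]$ consist of integers, and $t^+=\max\{t,0\}$. A string $w$ has length $|w|$ and symbols $w(1),w(2),\dots$ Vectors are compared componentwise. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Diagnosability parameters and their budget}\label{sec:def}

A Finite State Machine (FSM) $M=(X,X_0,Y,H,\Delta)$ has a finite state set $X$, initial states $X_0\subset X$, an output function $H:X\to Y$ and a transition relation $\Delta\subset X\times X$. It comes with a critical set $\Omega\subset X$. An execution is a string of states whose consecutive symbols are related by $\Delta$. An execution $x$ \emph{crosses} at step $k$ if $x(k)\in\Omega$. The two assumptions of \cite{DD} are in force throughout.

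\begin{description}
\item[Assumption 1] Every state has a successor.
\item[Assumption 2] No output is silent.
\end{description}

We put $n=|X|$, denote by $\mathsf a$ an output shared by the largest number of states, and let
\[
r=|\{i\in X:H(i)\ne\mathsf a\}| .
\]
The FSM is \emph{output-deterministic} if no state has two successors with the same output. A \emph{vector} is a quadruple $p=(\tau,\delta,\gamma_1,\gamma_2)$ of nonnegative integers with $\gamma_2\le\delta$.

\begin{definition}\label{def:adm}
The vector $p$ is \emph{admissible} if the following holds for every $k>\tau$. If two executions $x$ and $\widehat x$ of length $k+\delta$ start in $X_0$ and have the same outputs, and $x$ crosses at step $k$, then $\widehat x$ crosses at some step in
\begin{equation}\label{eq:window}
[\max\{1,k-\gamma_1\},\,k+\gamma_2].
\end{equation}
A minimal admissible vector is called \emph{optimal}.
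\end{definition}

This is eventual $\Omega$-diagnosability with parameters $p$ \cite[Definition 2.5]{DD}. The radii are the same for all executions, as in \cite[Corollary 4.7]{DD}. Every vector above an admissible one is admissible, and every admissible vector lies above an optimal one. The case $\gamma_1=\gamma_2=0$ will be called \emph{exact dating}.

We also consider the classical requirement of \cite{Sampath}, in state-based form.

\begin{definition}
The \emph{diagnosis delay} of $M$ is the least $\delta$, if one exists, for which the condition in Definition \ref{def:adm} holds with $\tau=0$ and with $[1,k+\delta]$ in place of \eqref{eq:window}.
\end{definition}

\begin{definition}
The \emph{budget} of a vector $p$ is
\[
\beta(p)=\gamma_1+\gamma_2+2(\tau-\gamma_1)^++2(\delta-\gamma_2).
\]
We denote by $\nu(p)$ the least number of states of an FSM for which $p$ is optimal.
\end{definition}

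\section{Indistinguishable executions}\label{sec:tools}

\subsection{Walks}

Let $\Pi=\{(i,j)\in X\times X:H(i)=H(j)\}$. Its elements are called \emph{pairs}. No output is shared by more than $n-r$ states, so
\begin{equation}\label{eq:Pi}
|\Pi|\le n(n-r).
\end{equation}
A pair $(i,j)$ is \emph{clear} if $j\notin\Omega$, \emph{mixed} if $i\in\Omega$ and $j\notin\Omega$, and \emph{diagonal} if $i=j$. Its \emph{mirror} is $(j,i)$.

A \emph{walk} is a string of pairs whose two components, denoted $x$ and $\widehat x$, are executions. It is \emph{initial} if it starts in $X_0\times X_0$, and \emph{clear} if all its pairs are clear.

An initial walk \emph{violates} $p$ at step $k>\tau$ if its length is at least $k+\delta$, its $k$-th pair is mixed, and its pairs at the steps \eqref{eq:window} are clear. Thus $p$ is admissible if and only if no initial walk violates it. Violation depends only on the \emph{pattern} of the walk, which consists of its length and the two sets of steps at which $x$ and $\widehat x$ cross.

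\begin{definition}
A nonempty walk is \emph{stretchable} if there are arbitrarily long walks with the same first pair, the same last pair, and the same set of states in the second component.
\end{definition}

\begin{lemma}\label{lem:stretch}
$i)$ A walk that is not stretchable has no repeated pair.

$ii)$ Take at most four walks, none of them stretchable and no two with a pair in common. Their total length is at most $n(r^2+4)$.
\end{lemma}

\begin{proof}
A repeated pair gives a cycle that can be iterated, which proves $i)$.

Suppose that a walk contains $n-r+1$ consecutive pairs with output $\mathsf a$. In that segment each component repeats a state. This gives cycles of lengths $c_1$ and $c_2$ in the first and second component, all of whose outputs are $\mathsf a$. For any $t$, insert $tc_2$ further turns of the first cycle and $tc_1$ further turns of the second. Both components gain $tc_1c_2$ outputs $\mathsf a$ inside the segment, so the walk is stretchable.

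Hence, in $ii)$, every run of pairs with output $\mathsf a$ has length at most $n-r$. All pairs are distinct, so at most $r^2$ have another output, and there are at most $r^2+4$ maximal runs. The total length is at most $r^2+(r^2+4)(n-r)\le n(r^2+4)$.
\end{proof}

\subsection{Plans}

A plan prescribes the patterns that an FSM should have. Fix $\lambda=100$.

\begin{definition}
A \emph{plan} is a directed graph with at most $30$ nodes and $30$ edges, loops being allowed, with the following data. Some nodes are initial. Each node $s$ has two \emph{tracks} $s^0,s^1$, and some tracks are critical. Each edge $e$ has an integer length $\ell_e\ge1$ and is either \emph{straight} or \emph{twisted}. An edge is \emph{short} if $\ell_e<\lambda$. We require that:
\begin{itemize}
\item at most one short edge starts at any given node;
\item at most one short edge of the whole plan starts at an initial node;
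\item every initial node has an outgoing edge.
\end{itemize}
\end{definition}

In a \emph{tour}, two tokens $x$ and $\widehat x$ occupy the two tracks of an initial node at step $1$, in either order, and then follow edges together. The edge $e$ takes $\ell_e$ steps. A straight edge preserves the track number of each token, and a twisted edge changes it. A token crosses when it is on a critical track of a node. A tour may stop at any step, even inside an edge, and it must stop at a node with no outgoing edge. Tours have patterns, so violations and admissible vectors are defined for plans as well.

Replacing each edge with two parallel paths would take a number of states linear in the total length. The next lemma achieves the square root.

\begin{lemma}\label{lem:real}
Let $q\ge3$, and let $m\ge q^2$ be a multiple of $q$. Consider a plan with
\begin{equation}\label{eq:cap}
\sum_e\ell_e\le q^2\Bigl(m-\frac{q^2}2\Bigr)-63qm .
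\end{equation}
There is an output-deterministic FSM with outputs $\mathsf a,\mathsf b$ and $m+O(q)$ states, $O(q)$ of which have output $\mathsf b$, such that:

$i)$ its critical states are the critical tracks, and its initial states are the tracks of the initial nodes;

$ii)$ every tour has the pattern of an initial walk;

$iii)$ every initial walk either has the pattern of a tour or has no mixed pair after step $1$.
\end{lemma}

\begin{proof}
\textbf{Step 1: coding.} We describe a partial deterministic automaton on the letters $0,1,\dots,K$, with $K=61$, in which every state reads at least one letter. Its states, called main states, get the output $\mathsf a$.

If $c$ is the largest letter read by a main state $u$, attach to $u$ a new path $u=u_0,u_1,\dots,u_c$, whose states $u_1,\dots,u_c$ have output $\mathsf b$. If the letter $j$ leads from $u$ to $v$, add the transition $(u_j,v)$. The resulting FSM is live and output-deterministic. Reading $j$ takes $j+1$ steps and produces the outputs $\mathsf b^j\mathsf a$.

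A walk can pass from one pair of main states to the next only by reading a letter defined at both states. It can spend at most $K$ consecutive steps outside the main states.

The tracks are main states, and $\Omega$ and $X_0$ are defined by $i)$. Each edge $e$ gets two letters $c_e,c'_e\in[2,K]$ of its own. If a node $s$ has no outgoing edge, put a loop with letter $0$ at $s^0$ and a loop with letter $1$ at $s^1$. Then no walk continues from $(s^0,s^1)$ or from its mirror.

An edge with $\ell_e<q+200$ is realized by two disjoint paths with new interior states. They join the tracks of its source to the appropriate tracks of its target. Both paths read $\ell_e$ zeros if $e$ is short. Otherwise both read $c_e$ followed by $\ell_e-c_e-1$ zeros. The remaining edges are called \emph{long}.

\textbf{Step 2: a chain shared by the long edges.} Add the main states $0,1,\dots,m+q-1$. The letter $0$ leads from $i$ to $i+1$ for $i<m+q-1$.

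Give each index $\alpha\in[1,q-1]$ the weight $w_\alpha=(q-1)(m-(\alpha+1)q)$. Then $0\le w_\alpha\le qm$, and
\[
\sum_{\alpha=1}^{q-1}w_\alpha=(q-1)^2\Bigl(m-\frac{q(q+2)}2\Bigr)\ge q^2\Bigl(m-\frac{q^2}2\Bigr)-3qm .
\]
Allocate the indices in increasing order. Each long edge $e$ receives a shortest interval of \emph{active} indices of total weight at least $\ell_e$, followed by one \emph{terminal} index. This uses weight less than $\ell_e+2qm$. There are at most $30$ edges, so \eqref{eq:cap} guarantees that the indices do not run out.

On the chain, define the letter $1$ only in the following cases:
\begin{equation}\label{eq:refl}
\begin{aligned}
m+s&\mapsto q-s &&(1\le s\le q-2),\\
m+q-1&\mapsto 0,\\
m-\alpha q&\mapsto(\alpha+1)q+1 &&(\alpha\text{ active}).
\end{aligned}
\end{equation}
For $d=\alpha q+s$ with $\alpha,s\in[1,q-1]$, put
\[
T_d=\{m-\alpha q,\ m+s\}.
\]
Two chain states at distance $d$ cannot both be multiples of $q$, and cannot both exceed $m$. Therefore they both read $1$ if and only if they form $T_d$ and $\alpha$ is active.

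In that case, by \eqref{eq:refl}, their images are at distance $d'$, where $d'$ is the next integer after $d$ not divisible by $q$. Reading zeros then leads to $T_{d'}$. The number of zeros is $m-(\alpha+1)q+s$ if $s\le q-2$, and $m-(\alpha+1)q$ if $s=q-1$. So, for an active $\alpha$, two tokens can move from $T_{\alpha q+1}$ to $T_{(\alpha+1)q+1}$, and this takes at least $w_\alpha$ steps.

\textbf{Step 3: entering and leaving the chain.} Let $e$ be long, with first index $\alpha_0$ and terminal index $\alpha_1$. Its \emph{route} is the sequence of two-element sets just described, from $T_{\alpha_0q+1}$ to the \emph{exit} $T_{\alpha_1q+1}$. The route lasts at least $\ell_e$ steps, and its consecutive members are one or two steps apart. The number
\[
\rho=\ell_e-(c_e+1)-(c'_e+1)-(q+K)
\]
lies in $[1,\ell_e]$. Hence some member of the route is $\rho$ or $\rho-1$ steps before the exit.

Let $c_e$ map the two tracks of the source of $e$ bijectively onto that member. Let $c'_e$ lead from the two states of the exit to two new disjoint paths. These read $q+K$ or $q+K+1$ zeros, so that the total duration is $\ell_e$. Each source track is now joined to exactly one of these paths. Let that path end at the target track prescribed by $e$.

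This realizes every edge, so $ii)$ holds. There are $m+O(q)$ main states, and $O(q)$ of them read a nonzero letter. The claimed numbers of states follow.

\textbf{Step 4: there are no other relevant patterns.} A walk that starts at a diagonal pair stays diagonal, and has no mixed pair. Tracks of different initial nodes have no letter in common, by the requirements on a plan. A walk that starts at two such tracks meets no further main state, so it has no mixed pair after step $1$.

Every other initial walk starts at the two tracks of one node. It follows the realized edges, except that it may leave the route of a long edge $e$. Different routes use different distances $d$, so the exit letter of another edge is never available. By Step 2, the walk can leave the route in only two ways:
\begin{itemize}
\item It produces outputs $\mathsf b$ without completing a common letter. Then it ends within $K$ steps.
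\item It reads $0$ at some $T_d$. After this, no nonzero letter is ever common to its two states, and at most $q-2$ zeros can be read in all. It ends within $q-2+K$ steps.
\end{itemize}
In both cases it meets no further critical state. Every member of the route is more than $q+K$ steps from the target of $e$. The walk therefore has the pattern of a tour that stops inside $e$. This proves $iii)$.
\end{proof}

\subsection{Links}

A node is \emph{single} if only its track $0$ is critical, and \emph{double} if both tracks are. From now on, unless stated otherwise, a node is not initial and has no critical track, and an edge is straight and has length $\lambda$.

\begin{definition}
A \emph{link of span} $g\ge1$ from a node $P$ to a node $Q$ is defined as follows. If $g<6\lambda$, it is an edge of length $g$. Otherwise write $g=2L+4\lambda+\eta$ with $\eta\in\{0,1\}$, so that $L\ge\lambda$. Take new nodes $A,A',D$, with $D$ single, and the edges
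\[
\begin{array}{c|ccccc}
\text{edge}&P\to A&A\to A'&A'\to D&D\to A&A'\to Q\\ \hline
\text{length}&\lambda+\eta&L&\lambda&\lambda&\lambda\\
\text{twisted}&\text{no}&\text{no}&\text{no}&\text{yes}&\text{yes}
\end{array}
\]
The \emph{checkpoints} of a tour in the link are its step at $P$, the steps at which $\widehat x$ crosses inside the link, and its step at $Q$.
\end{definition}

\begin{lemma}\label{lem:link}
For a link of span $g$:

$i)$ the total length of its edges is at most $g/2+3\lambda$;

$ii)$ a tour with $x$ on $P^0$ can bring $x$ to $Q^0$ in exactly $g$ steps, without $\widehat x$ crossing strictly between $P$ and $Q$;

$iii)$ every checkpoint other than the one at $Q$ is followed by another within $g$ steps, unless the tour stops first.
\end{lemma}

\begin{proof}
Statement $i)$ follows by adding the lengths, and the other statements are immediate for $g<6\lambda$. Let $g\ge6\lambda$. The path $P,A,A',D,A,A',Q$ proves $ii)$.

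Consecutive visits to $D$ are separated by exactly one twisted edge, so $\widehat x$ crosses at one of any two consecutive visits. After a checkpoint at $P$ or $D$, the tour reaches $A$ within $\lambda+\eta$ steps. Within a further $2L+3\lambda$ steps it has reached $Q$ or visited $D$ twice. This proves $iii)$.
\end{proof}

\section{Main results}\label{sec:main}

We first bound the budget of an optimal vector, and then realize every vector with a nearly minimal number of states. The worst-case values follow as corollaries. The last subsection counts the optimal vectors of one FSM.

\subsection{The budget inequality}

\begin{theorem}\label{th:budget}
If $p$ is optimal for $M$, then
\begin{equation}\label{eq:budget}
\beta(p)\le\min\{n(n-r+1),\ 2n(r^2+4)\}\le n^2-\tfrac12n^{3/2}+8n .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal P$ be the set of last pairs of the initial walks of length $k>\tau$ whose last $\min\{k,\gamma_1+1\}$ pairs are clear. Let $\mathcal F$ be the set of first pairs of the walks of length $\delta+1$ whose first $\gamma_2+1$ pairs are clear. Since $p$ is admissible, $\mathcal P\cap\mathcal F$ contains no mixed pair. If a clear walk leads from $y$ to $y'$, then
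\begin{equation}\label{eq:prop}
y\in\mathcal P\Rightarrow y'\in\mathcal P,\qquad y'\in\mathcal F\Rightarrow y\in\mathcal F .
\end{equation}

Let $\mathrm{in}(y)$ be the supremum of the lengths of initial walks ending at $y$. Let $\mathrm{out}(y)$ be the supremum of the lengths of walks starting at $y$. Each function takes the same value at a pair and at its mirror. We have $\mathrm{in}>\tau$ on $\mathcal P$, and $\mathrm{out}>\delta$ on $\mathcal F$.

\textbf{Step 1: a walk for the past.} If $\tau=\gamma_1=0$, let $U$ be empty. Otherwise we find a segment $U=U_1U_2$ of an initial walk, ending at a mixed pair $z\in\mathcal F$, such that
\[
|U_1|=(\tau-\gamma_1)^+,\quad |U_2|=\gamma_1,\quad U_2\text{ is clear},\quad \mathrm{in}(U(i))=i\ \text{ for } i\le|U_1| .
\]
Note that such a $z$ is not in $\mathcal P$.

Suppose that $\tau>\gamma_1$. By optimality, some walk violates $(\tau-1,\delta,\gamma_1,\gamma_2)$. It does so at step $\tau$, since it does not violate $p$. Let $U$ consist of its first $\tau$ pairs. The last $\gamma_1+1$ of them are clear. If $\mathrm{in}(U(i))>i$ for some $i\le\tau-\gamma_1$, we can replace the first $i$ pairs with a longer initial walk. This gives $z\in\mathcal P$, a contradiction.

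Suppose that $\tau\le\gamma_1$, so that $\gamma_1\ge1$. Some walk violates $(\tau,\delta,\gamma_1-1,\gamma_2)$ at a step $k$. It does not violate $p$, so $k>\gamma_1$. Let $U=U_2$ consist of its pairs at the steps $[k-\gamma_1+1,k]$.

\textbf{Step 2: a walk for the future.} If $\delta=0$, let $V$ be empty. Otherwise we find a walk $V=V_2V_1$, starting at a mixed pair $z'\in\mathcal P$, such that
\[
|V_2|=\gamma_2,\quad |V_1|=\delta-\gamma_2,\quad V_2\text{ is clear},\quad \mathrm{out}(V(i))=\delta+1-i\ \text{ for } i>\gamma_2 .
\]
Note that such a $z'$ is not in $\mathcal F$.

Take a violation of $(\tau,\delta-1,\gamma_1,\gamma_2)$ if $\delta>\gamma_2$, and a violation of $(\tau,\delta,\gamma_1,\gamma_2-1)$ if $\delta=\gamma_2$. If it occurs at step $k$, let $V$ consist of the pairs at the steps $[k,k+\delta-1]$. Only the condition on $\mathrm{out}$ needs proof, and only when $\delta>\gamma_2$. In that case the first $\gamma_2+1$ pairs of $V$ are clear. A longer continuation from some $V(i)$ with $i>\gamma_2$ would give $z'\in\mathcal F$, a contradiction.

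\textbf{Step 3: the four pieces use different pairs.} No nonempty piece is stretchable. For $U_1$ and $V_1$ this follows from the finiteness of $\mathrm{in}$ and $\mathrm{out}$, respectively. Stretching the clear walk $U_2$ would give $z\in\mathcal P$. Stretching $V_2$ would give $z'\in\mathcal F$. By Lemma \ref{lem:stretch}, no piece repeats a pair.

By \eqref{eq:prop}, every pair of $V_2$ is in $\mathcal P$, and no pair of $U_2$ is. So these two pieces are disjoint.

On $U_1$, the function $\mathrm{in}$ takes the distinct values $1,\dots,|U_1|$. It exceeds $|U_1|$ on $U_2$, which follows $U_1$, and on $V$, which starts in $\mathcal P$. Hence neither a pair of $U_1$ nor its mirror occurs at any other position of $U$ or $V$.

The same conclusion holds for $V_1$. Indeed, $\mathrm{out}$ takes the distinct values $1,\dots,|V_1|$ on $V_1$, and exceeds $|V_1|$ on $V_2$ and on $U$.

\textbf{Step 4: counting.} By Assumption 1, $\mathrm{out}$ is infinite at diagonal pairs, so $V_1$ contains none. The piece $U_1$ contains at most $n$. Count the pairs of the four pieces together with the mirrors of the pairs of $U_1$ and $V_1$. This gives
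\[
\beta(p)-n=2|U_1|-n+|U_2|+|V_2|+2|V_1|\le|\Pi|\le n(n-r).
\]
Lemma \ref{lem:stretch} also gives $\beta(p)\le2(|U|+|V|)\le2n(r^2+4)$. This proves the first inequality in \eqref{eq:budget}.

If $r\ge\sqrt n/2$, the first term of the minimum is at most $n^2-\frac12n^{3/2}+n$. Otherwise the second term is at most $\frac12n^2+8n$. Both are at most $n^2-\frac12n^{3/2}+8n$.
\end{proof}

The two terms of the minimum explain the exponent $3/2$. Many pairs are available only if $r$ is small, while a walk can use most of them only if $r$ has order at least $\sqrt n$.

\subsection{Realization of a prescribed vector}

\begin{theorem}\label{th:real}
For every vector $p$ there is an output-deterministic FSM with two outputs, at most nine critical states, and at most
\[
\sqrt{\beta(p)}+O\bigl(\beta(p)^{1/4}+1\bigr)
\]
states, whose admissible vectors are exactly the vectors $p'\ge p$.
\end{theorem}

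\begin{proof}
Write $p'=(\tau',\delta',\gamma'_1,\gamma'_2)$. We build a plan with two disjoint parts.

\textbf{Forward part.} Take an initial node $I$ with a loop. Below, $C$ and $C'$ are single nodes, each entered by an edge from $I$. The node $E$ is double and has a loop, and $Z$ has no outgoing edge. Only the nodes named in the relevant case are included.
\begin{itemize}
\item If $\gamma_2\ge8\lambda$, put $g=\gamma_2-2\lambda$. Take a link of span $g$ from $C$ to a new node $Q$, an edge $Q\to E$ of length $2\lambda$, and an edge $Q\to Z$ of length $\delta-1-g\ge\lambda$.
\item If $\gamma_2<8\lambda$, take two separate branches. The first is an edge $C\to E$ of length $\gamma_2$, and is omitted with its nodes if $\gamma_2=0$. The second is an edge $C'\to Z$ of length $\delta-1$. It consists of $C'$ alone if $\delta=1$, and is omitted with its nodes if $\delta=0$.
\end{itemize}
By Lemma \ref{lem:link}, the total length is at most $\delta-\gamma_2/2+O(1)$. We claim that $p'$ is admissible for this part if and only if $\delta'\ge\delta$ and $\gamma'_2\ge\gamma_2$.

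\emph{Necessity.} The loop at $I$ allows $x$ to cross at $C$ or $C'$ at an arbitrarily late step $k$, before any crossing of $\widehat x$. Apply Lemma \ref{lem:link} $ii)$ where there is a link. If $\gamma_2\ge1$, there are arbitrarily long tours in which $\widehat x$ first crosses at step $k+\gamma_2$. They exclude every $p'$ with $\gamma'_2<\gamma_2$. If $\delta\ge1$, there is a tour of length $k+\delta-1$ in which $\widehat x$ never crosses. It excludes every $p'$ with $\delta'<\delta$.

\emph{Sufficiency.} It is enough to show that $(0,\delta,0,\gamma_2)$ is admissible. Suppose that $x$ alone crosses at step $k$, and that the tour lasts until step $k+\delta$.

In the first case the crossing is at $C$ or inside the link. By Lemma \ref{lem:link} $iii)$, within $g$ steps $\widehat x$ crosses or the tour reaches $Q$. From $Q$ it cannot go toward $Z$, since it would then end by step $k+\delta-1$. So it reaches $E$, where $\widehat x$ crosses, by step $k+\gamma_2$.

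In the second case a crossing at $C'$ would end the tour by step $k+\delta-1$. So the crossing is at $C$, and $\widehat x$ crosses at step $k+\gamma_2$. The claim follows.

\textbf{Backward part.} We reuse the letters for new nodes. Take an initial node $I$ with a loop, and a node $W$ with a loop. Below, $E$ is a double node entered by an edge from $I$, and $J$ is an initial node. The nodes $C$ and $C'$ are single, and each has an edge to $W$.
\begin{itemize}
\item If $\min\{\tau,\gamma_1\}\ge8\lambda$, put $g=\min\{\tau,\gamma_1\}-2\lambda$. Take a link of span $\gamma_1-g$ from $E$ to a new node $P$, an edge $J\to P$ of length $\tau-1-g\ge\lambda$, and a link of span $g$ from $P$ to $C$.
\item Otherwise take two separate branches. The first is a link of span $\gamma_1$ from $E$ to $C$, and is omitted with its nodes if $\gamma_1=0$. The second is an edge $J\to C'$ of length $\tau-1$. It consists of the initial single node $J=C'$ if $\tau=1$, and is omitted with its nodes if $\tau=0$.
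\end{itemize}
The total length is at most $\gamma_1/2+(\tau-\gamma_1)^++O(1)$. We claim that $p'$ is admissible for this part if and only if $\tau'\ge\tau$ and $\gamma'_1\ge\gamma_1$.

\emph{Necessity.} Apply Lemma \ref{lem:link} $ii)$ again. If $\gamma_1\ge1$, a tour from $I$ lets $x$ cross at $C$ at an arbitrarily late step $k$, while $\widehat x$ crosses only at step $k-\gamma_1$. If $\tau\ge1$, a tour from $J$ lets $x$ cross at step $\tau$, while $\widehat x$ never crosses. Both tours can be prolonged indefinitely at $W$. They exclude $\gamma'_1<\gamma_1$ and $\tau'<\tau$, respectively.

\emph{Sufficiency.} It is enough to show that $(\tau,0,\gamma_1,0)$ is admissible. Suppose that $x$ alone crosses at step $k$. If this happens at $C'$, then $k=\tau$. If it happens in the link that starts at $E$, its endpoint included, then $\widehat x$ crossed at the preceding checkpoint. That checkpoint is at most $\gamma_1$ steps earlier.

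It remains to consider the link from $P$ to $C$. By Lemma \ref{lem:link} $iii)$, either $\widehat x$ crossed in the last $g\le\gamma_1$ steps, or the tour was at $P$ at a step $t\ge k-g$. In the latter case, if the tour came from $J$, then $t=\tau-g$ and so $k\le\tau$. If it came from $E$, then $\widehat x$ crossed at a step between $t-(\gamma_1-g)\ge k-\gamma_1$ and $t$. The claim follows.

\textbf{The machine.} The two parts together have at most $20$ nodes, $25$ edges and nine critical tracks. A short edge is always the only edge leaving its source, and the only short edge that can start at an initial node is $J\to C'$. Every initial node has an outgoing edge. So the two parts form a plan. Its admissible vectors are exactly those above $p$, and
\begin{equation}\label{eq:total}
\sum_e\ell_e\le\beta(p)/2+O(1).
\end{equation}

Take $q=\lceil\beta(p)^{1/4}\rceil+q_0$ and $m=q^2$. For a sufficiently large absolute constant $q_0$, \eqref{eq:total} implies \eqref{eq:cap}. Lemma \ref{lem:real} gives an FSM with $q^2+O(q)$ states, which has all the violations of the plan.

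Any further violation occurs at step $1$ and requires a critical initial state. Such a state exists only when $\tau=1$. A violation at step $1$ concerns only vectors with $\tau'=0$, and these are then already inadmissible for the plan. Hence the FSM and the plan have the same admissible vectors.
\end{proof}

\begin{corollary}\label{cor:nu}
There is an absolute constant $C$ such that every vector $p$, with $\beta=\beta(p)$, satisfies
\[
\sqrt\beta+\tfrac14\beta^{1/4}-5\ \le\ \nu(p)\ \le\ \sqrt\beta+C(\beta^{1/4}+1).
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{th:real}. For the lower bound, the last expression in \eqref{eq:budget} is at most $(n-\frac14\sqrt n+4)^2$. Hence $\sqrt\beta\le n-\frac14\sqrt n+4$. In particular $\sqrt n\ge\beta^{1/4}-2$, and substitution gives the result.
\end{proof}

\subsection{Worst-case delay, uncertainty and transient}

Theorem \ref{th:real} shows that, for an absolute constant $C'$, every vector with
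\begin{equation}\label{eq:range}
\beta(p)\le n^2-C'n^{3/2}
\end{equation}
is the only optimal vector of an FSM with at most $n$ states and two outputs.

\begin{corollary}\label{cor:worst}
In each statement, the maximum is over the FSMs with at most $n$ states for which the quantity exists, and $n\to\infty$.

$i)$ The maximum diagnosis delay is $n^2-\Theta(n^{3/2})$.

$ii)$ The maximum of the least admissible radius $\max\{\gamma_1,\gamma_2\}$ is $n^2-\Theta(n^{3/2})$.

$iii)$ The maximum of the least $\tau+\delta$ for which $(\tau,\delta,0,0)$ is admissible is $n^2/2-\Theta(n^{3/2})$.

The same estimates hold for output-deterministic FSMs with two outputs.
\end{corollary}

\begin{proof}
For the upper bounds in $ii)$ and $iii)$, take an optimal vector below an admissible one and apply Theorem \ref{th:budget}. Use $\max\{\gamma_1,\gamma_2\}\le\beta(p)$ and $\beta(\tau,\delta,0,0)=2(\tau+\delta)$. For the lower bounds, apply \eqref{eq:range} to $(0,0,\gamma_1,0)$ and to $(\tau,\delta,0,0)$. In the latter case any division of the sum between $\tau$ and $\delta$ can be prescribed.

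For $i)$, let the diagnosis delay be $\delta\ge1$. There is a clear initial walk of length $k+\delta-1$ whose $k$-th pair is mixed. Its last $\delta$ pairs form a walk that is not stretchable, since otherwise no delay would suffice. By Lemma \ref{lem:stretch} and \eqref{eq:Pi}, $\delta$ is at most the minimum in \eqref{eq:budget}.

Conversely, the vector $(0,\delta,0,\delta)$ has budget $\delta$. The FSM constructed for it has diagnosis delay at most $\delta$. The tour of length $k+\delta-1$ in the forward part, in which $\widehat x$ never crosses, shows that the delay equals $\delta$.
\end{proof}

\begin{remark}
In \cite{DD}, the sets $\Lambda_k$ and $\Gamma_k$ consist of the mixed pairs that respectively start and end a clear walk of length $k$ made of reachable pairs, together with their mirrors. For $t\ge1$, our FSM for $(0,t,0,t)$ has $\Lambda_t\ne\emptyset=\Lambda_{t+1}$. Our FSM for $(0,0,t,0)$ has $\Gamma_t\ne\emptyset=\Gamma_{t+1}$. Both vectors have budget $t$. So the recursions of \cite[Lemmas 3.11 and 3.13]{DD} can need $n^2-O(n^{3/2})$ steps, and their bound $n^2$ is asymptotically exact.
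\end{remark}

The quadratic worst case disappears when only a few states raise a distinctive output.

\begin{corollary}
There is an absolute constant $R_0$ such that, for $R_0\le R\le\sqrt n$, the largest budget of an optimal vector of an FSM with at most $n$ states and with $r\le R$ is $\Theta(nR^2)$.
\end{corollary}

\begin{proof}
The upper bound is in \eqref{eq:budget}. For the lower bound, let $q=\lfloor R/c\rfloor$, and let $m$ be the largest multiple of $q$ not exceeding $n/2$. For a large absolute constant $c$ we have $m\ge\max\{q^2,n/4\}$. Moreover, the FSM of Lemma \ref{lem:real} then has at most $n$ states, of which at most $R$ have output $\mathsf b$.

Choose $R_0$ large enough that $q\ge252$. The right side of \eqref{eq:cap} is then at least $q^2m/4$. By \eqref{eq:total}, after enlarging $R_0$ if necessary, the proof of Theorem \ref{th:real} applies with these $q$ and $m$ to $(0,t,0,t)$, where $t=\lfloor q^2m/4\rfloor$.
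\end{proof}

\subsection{The number of optimal vectors}

The machines of Theorem \ref{th:real} have one optimal vector. At the other extreme, the four parameters can be exchanged for one another, step for step, over a range of quadratic size.

\begin{theorem}\label{th:count}
The maximum number of optimal vectors of an FSM with at most $n$ states is $\Theta(n^6)$. This order is attained by output-deterministic FSMs with $14$ outputs.
\end{theorem}

\begin{proof}
\textbf{Upper bound.} Each coordinate of an optimal vector is at most its budget, and hence at most $n^2+n$. Two distinct optimal vectors cannot agree in three coordinates. So there are at most $(n^2+n+1)^3$ of them.

\textbf{Lower bound.} Fix $q\ge2$. We let two executions hold the two digits of a counter in base $q$. There are seven phases. Phase $\varphi\le6$ may be followed by phase $\varphi+1$, and an odd phase may also be followed by itself. Put $\omega(\varphi)=2$ for $\varphi\in[3,6]$, and $\omega(\varphi)=1$ otherwise. The $28q$ states are
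\[
(i,\varphi,c,j)\in\{0,1\}\times[1,7]\times\{0,1\}\times[0,q-1],
\]
with output $(\varphi,c)$. There is a transition from $(i,\varphi,c,j)$ to $(i,\varphi',c',j')$ when $\varphi'$ may follow $\varphi$ and
\[
j+\omega(\varphi')=c'q+j'\quad\text{if }i=0,\qquad\qquad j'=j+c'\quad\text{if }i=1 .
\]
The initial states are $(0,1,0,0)$ and $(1,1,0,0)$. The critical states are all the states of phases $2$ and $6$, and the states of phase $4$ with $i=0$. The FSM is live and output-deterministic.

An initial walk with the same $i$ in both components is diagonal. Consider different values of $i$, and a legal sequence of phases starting with $1$. Call the sum of $\omega$ over all steps after the first its \emph{weight}. The component with $i=0$ determines the carries $c$, and the component with $i=1$ can follow at most $q-1$ carries. So an initial walk with these phases exists if and only if the weight is at most $q^2-1$. A mixed pair occurs only in phase $4$, with $i=0$ in the first component.

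Consider a vector with
\begin{equation}\label{eq:region}
1\le\gamma_1\le\tau-2,\qquad 1\le\gamma_2\le\delta-1 .
\end{equation}
Take an initial walk of length $k+\delta$ whose $k$-th pair is mixed. Let phase $2$ occur at step $k-u$ and phase $6$ at step $k+v$, with $v=\infty$ if phase $6$ is not reached. The weight is
\[
(k+\delta-1)+u+\min\{v,\delta\}.
\]
The walk violates the vector at step $k$ exactly when $k\ge\tau+1$, $u\ge\gamma_1+1$ and $v\ge\gamma_2+1$. By \eqref{eq:region}, some legal sequence of phases gives equality in all three conditions. It has the least weight among the sequences satisfying them, namely $\tau+\delta+\gamma_1+\gamma_2+2$. Therefore a vector satisfying \eqref{eq:region} is admissible if and only if
\[
\tau+\delta+\gamma_1+\gamma_2\ge q^2-2 .
\]

Suppose that equality holds, that $2\le\gamma_1\le\tau-3$, and that $2\le\gamma_2\le\delta-2$. Lowering any coordinate by one preserves \eqref{eq:region}, so the vector is optimal. For large $q$, each choice of the three integers $\gamma_1$, $\gamma_2$ and $\tau-\gamma_1$ between $3$ and $q^2/6$ determines such a vector. This gives order $q^6$ optimal vectors.
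\end{proof}

We compare this with the estimates of \cite[Corollary 4.7]{DD}. They use four decreasing sequences $B_k,F_k,\Gamma_k,\Lambda_k$ of subsets of $\Pi$, indexed by $k\ge1$. That corollary states that
\begin{equation}\label{eq:cert}
B_b\cap F_f\cap\Gamma_g\cap\Lambda_l=\emptyset
\end{equation}
implies the admissibility of
\[
(\max\{b,g\}-1,\ \max\{f,l\}-1,\ g-1,\ l-1).
\]
Call these vectors \emph{certified}. The count below is a case of a standard bound on maximal empty orthants (see \cite{Kaplan}). We include its short proof.

\begin{proposition}
For every FSM, at most $(n^2+1)(2n^2+1)$ optimal vectors are certified.
\end{proposition}

\begin{proof}
The certified vector is a nondecreasing function of $(b,f,g,l)$. So a certified optimal vector comes from a minimal solution of \eqref{eq:cert}, and it suffices to count these. Each pair excludes a box of quadruples, that is, a product of four initial intervals, possibly empty or infinite. There are $N\le n^2$ boxes.

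The last coordinate of a minimal solution is $1$ or exceeds the corresponding side of some box by one. It therefore takes at most $N+1$ values. Fix one of them. The other three coordinates form a minimal point outside at most $N$ three-dimensional boxes.

Insert the planar projections of these boxes one at a time, in decreasing order of their third side. Inserting $[1,s]\times[1,t]$ creates at most two new minimal points of the planar complement: one with first coordinate $s+1$ and one with second coordinate $t+1$. Thus at most $2N+1$ planar points are ever minimal. Every minimal triple projects to one of them, and distinct minimal triples have distinct projections. The bound follows.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
(A route) In Lemma \ref{lem:real}, take $q=4$ and $m=16$. Let the indices $1,2$ be active and $3$ be terminal. The chain is $[0,19]$, and the letter $1$ acts by
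\[
17\mapsto3,\quad18\mapsto2,\quad19\mapsto0,\quad12\mapsto9,\quad8\mapsto13 .
\]
Keeping the two tokens in order, the route from $T_5$ to $T_{13}$ is
\begin{align*}
(12,17)&\xrightarrow{1}(9,3)\xrightarrow{0^9}(18,12)\xrightarrow{1}(2,9)\xrightarrow{0^{10}}(12,19)\xrightarrow{1}(9,0)\xrightarrow{0^8}(17,8)\\
&\xrightarrow{1}(3,13)\xrightarrow{0^5}(8,18)\xrightarrow{1}(13,2)\xrightarrow{0^6}(19,8)\xrightarrow{1}(0,13)\xrightarrow{0^4}(4,17).
\end{align*}
The successive distances are $5,6,7,9,10,11,13$. Whenever the letter $1$ is read, one token holds the quotient of the distance by $q$ and the other holds the remainder. This is why $O(q)$ states with output $\mathsf b$ can handle about $q^2$ distances.
\end{example}

\begin{example}
(The cost of a specification) As $t\to\infty$, Corollary \ref{cor:nu} gives the following values. Each entry in the last row has an additional positive term of order $t^{1/4}$.
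\[
\begin{array}{c|cccc}
p&(0,t,0,t)&(0,t,0,0)&(t,t,t,t)&(t,t,0,0)\\ \hline
\beta(p)&t&2t&2t&4t\\
\nu(p)&\sqrt t&\sqrt{2t}&\sqrt{2t}&2\sqrt t
\end{array}
\]
More generally, $\beta(p)\ge2\delta-\gamma_2$. So, for large $n$, an optimal vector with delay $(\frac12+\varepsilon)n^2$ has $\gamma_2\ge2\varepsilon n^2$. An optimal delay above $n^2/2$ is possible only if the date of the crossing remains uncertain.
\end{example}

\section{Conclusions}

For live machines without silent outputs, the transient, the delay and the two uncertainty radii of eventual diagnosability draw on one budget of size $n^2-\Theta(n^{3/2})$. Up to the constant in the second term, this is the only restriction on an optimal vector, even with two outputs. A single machine can have order $n^6$ optimal vectors, so the inclusions of \cite{DD} cannot describe all the trade-offs in general.

We have not determined the constant in the term $n^{3/2}$, which may depend on how the budget is divided. We have also not treated machines with silent states, or a finite nonzero detection horizon $T$ in the sense of \cite{DD}.

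\begin{thebibliography}{99}

\bibitem{Beal} M.-P. B\'eal and J. Senellart, On the bound of the synchronization delay of a local automaton, \emph{Theoret. Comput. Sci.} 205 (1998).

\bibitem{Cassez} F. Cassez, A note on fault diagnosis algorithms, arXiv:1004.2764.

\bibitem{DD} E. De Santis and M. D. Di Benedetto, Observability and diagnosability of finite state systems: a unifying framework, \emph{Automatica} 81 (2017); arXiv:1608.03195.

\bibitem{Jiang} S. Jiang, Z. Huang, V. Chandra and R. Kumar, A polynomial algorithm for testing diagnosability of discrete-event systems, \emph{IEEE Trans. Automat. Control} 46 (2001).

\bibitem{Jungers} R. M. Jungers and V. D. Blondel, Observable graphs, \emph{Discrete Appl. Math.} 159 (2011); arXiv:cs/0702091.

\bibitem{Kaplan} H. Kaplan, N. Rubin, M. Sharir and E. Verbin, Efficient colored orthogonal range counting, \emph{SIAM J. Comput.} 38 (2008).

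\bibitem{Newborn} M. M. Newborn, Maximal memory binary input-binary output finite-memory sequential machines, \emph{IEEE Trans. Comput.} C-17 (1968).

\bibitem{Sampath} M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen and D. Teneketzis, Diagnosability of discrete-event systems, \emph{IEEE Trans. Automat. Control} 40 (1995).

\bibitem{Shu} S. Shu and F. Lin, Delayed detectability of discrete event systems, \emph{IEEE Trans. Automat. Control} 58 (2013).

\bibitem{Yoo} T.-S. Yoo and S. Lafortune, Polynomial-time verification of diagnosability of partially observed discrete-event systems, \emph{IEEE Trans. Automat. Control} 47 (2002).

\bibitem{Zhang} K. Zhang and A. Giua, Revisiting delayed strong detectability of discrete-event systems, arXiv:1910.13768.

\end{thebibliography}

\end{document}
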